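# Encoder Allocation in MIMO Networked Control Systems: A Convex Tracking Limitation for Scheduled Gains and NP-Hardness for Fixed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking for a continuous-time right-invertible plant with unstable poles and non-minimum phase (NMP) zeros, none on the imaginary axis, and with no process disturbance. Each output is multiplied by an encoder gain and sent through its own channel. A channel has a bandwidth filter, Gaussian quantization and communication noises, and a bound on its instantaneous mean-square input.

When the gains may follow any deterministic schedule, an explicit convex program bounds the tracking error from below for all causal controllers and all stable filters. Under a strict cut-set condition on the capacities, the bound is exact for ideal and all-pass filters. For low-pass filters that peak at zero frequency, it becomes exact as the bandwidth grows.

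Fixed encoders behave differently. For minimum phase (MP) plants and ideal filters, the cut-set condition still guarantees stabilization, but the best tracking error is NP-hard to approximate within any constant factor. For NMP plants of order $n$, the least capacity that permits stabilization by stable diagonal linear time-invariant (LTI) encoders and an LTI controller of any order is NP-hard to approximate within $2^{n^{1-\alpha}}$, for every $\alpha>0$. The same holds for the largest packet dropout probability that LTI output feedback can tolerate.

## I. INTRODUCTION

The performance of a networked control system (NCS) is limited by both the plant and the channels. Without a network, the best error of a two-degree-of-freedom controller is determined by the NMP zeros and their directions [2]. A noisy channel makes the unstable poles matter as well. For a single channel, the signal-to-noise ratio required by LTI control is known, and it diverges as a zero of the plant or of the bandwidth filter approaches an unstable pole [3], [4].

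Chen, Gui, Wu, Liu and Yan [1] treated multi-input multi-output (MIMO) plants with quantization noise, bandwidth filters, communication noise and a given diagonal encoder. They observed that the channel parameters rotate the pole directions, and proposed allocating performance among the channels through these parameters. Their network term vanishes as the encoder gains grow. The allocation problem therefore becomes meaningful once each channel has its own input limit, which the finite range of a quantizer imposes.

Existing general solutions relax either the individual limits or the diagonal structure. Stabilization and tracking under a total power constraint are treated in [5], and stabilization with freely divisible capacity in [6]. Majorization conditions apply when the encoder can mix all signals [7], [8]. Plants with two channels are studied in [9]. The related problem of mean-square stabilization over parallel lossy channels is nonconvex for NMP plants [10], [11]. Su et al. [12] describe it as very hard, and treat zeros that each belong to a single channel.

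This paper keeps both the individual limits and the diagonal encoder. Under the assumptions of Section III, its contributions are as follows.

(i) For scheduled gains, a convex program bounds the tracking error for every stable filter and every causal controller. Under a strict cut-set condition, the bound is exact when each filter has its peak gain at infinite frequency. It is exact in the wideband limit when the peak is at zero frequency (Theorem 1). For MP plants the program has a closed-form solution.

(ii) For MP plants with ideal filters, constant gains stabilize under the same cut-set condition (Theorem 2). Their best tracking error is nevertheless NP-hard to approximate within any constant factor (Theorem 3).

(iii) For NMP plants with repeated poles and zeros, stabilizability with LTI encoders and controllers is strongly NP-hard. The required capacity is NP-hard to approximate even within an almost exponential factor (Theorem 4). This carries over to the general packet dropout problem of [12] (Corollary 2).

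Several ideas have precedents. Cut-set conditions govern multi-sensor stabilization with digital coders [13], and a subspace argument for necessity appears in [7]. Time variation was used against NMP zeros in [14], and for stabilization over one noisy channel in [15]. Strongly unbalanced scalings are central to [6]. The recent NP-hardness of static output feedback [16], [17] concerns a restriction on the controller order, whereas the order is free here.

Section II fixes notation, and Section III gives the model and two lemmas. Section IV proves the results. Section V works an example, and Section VI concludes.

## II. PRELIMINARIES

Expectation, trace, pseudoinverse and spectral radius are written $\mathcal E$, $\operatorname{Tr}$, $(\cdot)^\dagger$ and $\rho$. The stable proper real rational matrices form $\mathbf R\mathcal H_\infty$. The Frobenius, $\mathcal L_2$ and $\mathcal H_\infty$ norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. A transfer function and its impulse response share a symbol. We put $[k]=\{1,\dots,k\}$.

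The following known results are used.

* **Cheap control [18].** Let $(A,B,C)$ be stabilizable, detectable and right invertible, with no zeros in the closed right half plane. Then $\|C(sI-A-BF_0)^{-1}\|_2$ can be made arbitrarily small by a stabilizing $F_0$.
* **Greedy vectors [19].** If $h$ is supermodular and $h(\emptyset)=0$, then $a_k=h([k])-h([k-1])$ satisfies $\sum_{i\in S}a_i\ge h(S)$ for every $S$.
* **Hard problems.** Minimum set cover is NP-hard to approximate within any constant factor [20]. Satisfiability is NP-complete when each clause has two or three distinct variables and each variable occurs exactly three times, with both signs (the construction in [21]).

## III. PROBLEM FORMULATION

The plant $G$ is
$$\dot x=Ax+Bu,\qquad y=Cx\in\mathbb R^m .\tag{1}$$
It is stabilizable, detectable and right invertible, with no poles or zeros on the imaginary axis. The rows of $C$ are $C_i$. The initial state is zero-mean Gaussian with positive definite covariance.

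Channel $i$ has input $v_i$ and output $\eta_i$, where
$$v_i=\lambda_i(t)y_i,\qquad \eta_i=f_i(s)(v_i+q_i)+n_i .\tag{2}$$
The bandwidth filter $f_i\in\mathbf R\mathcal H_\infty$ is nonzero. The noises $q_i,n_i$ are white and Gaussian, with intensities $\sigma_{qi}^2\ge0$ and $\sigma_{ni}^2>0$. The gain $\lambda_i$ is a deterministic locally bounded function, which may vanish. The decoder is regarded as part of the controller.

The reference is $r(t)=\int_{-\infty}^tR(t-t')\,dw(t')$, where $w$ is a standard Wiener process and $R\in\mathbf R\mathcal H_\infty$ is strictly proper. Put $\sigma_{ri}^2=\mathcal Er_i^2$. The initial state, $w$ and all noises are independent.

The controller observes $\eta$ and $w$ causally. It may be nonlinear, time-varying and randomized. The loop must be well posed, meaning that $u$ is a causal function of $w$, the controller's independent randomness, and the channel output that would result from $u=0$.

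Given $P_i>0$, a design is *admissible* if
$$\sup_t\mathcal E\|x(t)\|^2<\infty,\qquad \limsup_{t\to\infty}\mathcal Ev_i(t)^2\le P_i\quad(i\in[m]).\tag{3}$$
Its tracking error is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathcal E\|y-r\|^2dt .$$
Let $J^*$ be the infimum over admissible designs, and $J^*_{\rm c}$ the infimum over those with constant gains. Define
$$\sigma_i^2=\sigma_{qi}^2+\sigma_{ni}^2/\|f_i\|_\infty^2,\qquad \mathfrak C_i=P_i/(2\sigma_i^2).$$
We call $\mathfrak C_i$ the capacity. It is the Shannon capacity when $f_i=1$.

*Remark 1:* The channel (2) is that of [1], and (3) is a mean-square form of the no-overload assumption made there. We use a reference of finite power because a white reference would give $v_i$ infinite power.

**Pole data.** Let $A_u$ and $c_i$ be the restrictions of $A$ and $C_i$ to the unstable subspace, and let $C_u$ have rows $c_i$. For $S\subseteq[m]$, let $\mathcal N_S$ be the largest $A_u$-invariant subspace annihilated by every $c_i$ with $i\notin S$. Put
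$$H(S)=\operatorname{Tr}(A_u|_{\mathcal N_S}).$$
This is the sum of the unstable poles that cannot be observed outside $S$. We have $H(\emptyset)=0$, $\mathcal N_{S\cap S'}=\mathcal N_S\cap\mathcal N_{S'}$ and $\mathcal N_{S\cup S'}\supseteq\mathcal N_S+\mathcal N_{S'}$. Hence $H$ is nondecreasing and supermodular. The *strict cut-set condition* is
$$\sum_{i\in S}\mathfrak C_i>H(S)\quad\text{for every nonempty }S\subseteq[m].\tag{4}$$

For $\theta\in\mathbb R^m_{\ge0}$, let $Y(\theta)$ solve
$$A_u^TY+YA_u=\sum_i\theta_ic_i^Tc_i .\tag{5}$$
It is positive definite when all $\theta_i>0$. Whenever it is positive definite, put $\pi_i(\theta)=\theta_ic_iY(\theta)^{-1}c_i^T$. By (5), $\sum_i\pi_i=2\operatorname{Tr}A_u$.

**Lemma 1.** If $\sum_{i\in S}\gamma_i>2H(S)$ for every nonempty $S$, then some $\theta>0$ satisfies $\pi_i(\theta)<\gamma_i$ for all $i$.

*Proof:* For $d$ in the open probability simplex, put $\theta_i=1/d_i$ and $g_i(d)=c_iY(\theta)^{-1}c_i^T/\gamma_i$. The map $g$ is continuous, and it is bounded because $Y(\theta)\succeq Y(\mathbf 1)$. For $\epsilon>0$, normalizing $g(d)+\epsilon\mathbf 1$ therefore maps the open simplex into a compact convex subset of itself. Brouwer's theorem gives $d$ and $\varrho$ with
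$$\pi_i(\theta)/\gamma_i+\epsilon\theta_i=\varrho\quad\text{for all }i .$$
If $\varrho\le1$ for some $\epsilon$, we are done.

Otherwise let $\epsilon\to0$ along a sequence on which $d$ converges, and let $S\ne\emptyset$ be the support of the limit. For $i\in S$, the weight $\theta_i$ converges, so $\liminf\pi_i\ge\gamma_i$.

Split $Y=Y_S+Y_{S^c}$ according to the sum in (5). The first term converges to some $\bar Y$. The second vanishes on $\mathcal N_S$ and tends to infinity on its orthogonal complement. Let the columns of $V$ be a basis of $\mathcal N_S$. Block inversion gives $Y^{-1}\to V(V^T\bar YV)^{-1}V^T$, read as zero if $\mathcal N_S=0$. Since $\mathcal N_S$ is invariant,
$$\sum_{i\in S}\pi_i\to\operatorname{Tr}\big[(A_u^T\bar Y+\bar YA_u)V(V^T\bar YV)^{-1}V^T\big]=2H(S).$$
This contradicts the hypothesis. ∎

**Zero data.** Choose $F_0$ with $A_0=A+BF_0$ Hurwitz. As in [1], [2], factorize $C(sI-A_0)^{-1}B=LN_m$. Here $L$ is square, stable and all-pass, with $L(\infty)=I$. The factor $N_m$ is stable and has full row rank at every finite point of the closed right half plane. Take a minimal realization
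$$L^{-1}=I+C_z(sI-A_z)^{-1}B_z .$$
The eigenvalues of $A_z$ are the NMP zeros, and $B_z$ records their directions. Define
$$\mathcal Z(y)=\int_0^\infty e^{-A_zt}B_zy(t)\,dt,\qquad \Gamma=-\mathcal Z(Ce^{A_0t}).$$

**Lemma 2.**

(a) Every trajectory of (1) satisfies $\frac d{dt}\Gamma x=A_z\Gamma x+B_zy$.

(b) Let $y$ be smooth and compactly supported on $[0,\infty)$. Suppose that $y=Ce^{A_0t}x_0$ near $t=0$ and $\mathcal Z(y)=-\Gamma x_0$. Then $y$ is the output of a trajectory from $x_0$ on which $x$ and $u$ decay exponentially.

(c) For any $x_0$ and $a>0$, such a $y$ exists with support in $[0,a]$.

*Proof:* The response of $L^{-1}$ to an exponentially decaying $y$ is
$$y(t)+C_ze^{A_zt}\Big(\mathcal Z(y)-\int_t^\infty e^{-A_zt'}B_zy(t')\,dt'\Big).$$
It decays exponentially if and only if $\mathcal Z(y)=0$. Since $N_m$ is stable, $\Gamma B=0$. Differentiating the integrand of $\Gamma$ gives $\Gamma A_0=A_z\Gamma+B_zC$. This proves (a).

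For (b), the function $y^1=y-Ce^{A_0t}x_0$ vanishes near zero, decays exponentially with all derivatives, and has $\mathcal Z(y^1)=0$. Thus $L^{-1}y^1$ also vanishes near zero and decays with all derivatives. The matrix $N_m$ has a right inverse $N_m^+$ that is a polynomial matrix plus a stable proper one. The input $u=F_0x+N_m^+L^{-1}y^1$ gives the required trajectory.

For (c), cut off $Ce^{A_0t}x_0$ smoothly and add a correction from $C_c^\infty(0,a)$. The map $\mathcal Z$ is onto from that space because $(A_z,B_z)$ is controllable. ∎

## IV. TRACKING PERFORMANCE LIMITATIONS OF NCSs

### A. Tracking Performance Limitations with Scheduled Encoder Gains

The variable $\tau_i$ below is the share of channel $i$ spent on stabilization. Let
$$\mathcal T=\Big\{\tau\in[0,1]^m:\ \sum_{i\in S}\tau_i\mathfrak C_i\ge H(S)\ \text{ for all }S\Big\}.$$
With $W=\operatorname{diag}\{1-\tau_i\}$, define the affine functions
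$$Z(\tau)=\mathcal Z\big(WB_z^Te^{-A_z^Tt}\big),\qquad \Xi(\tau)=\mathcal Z(WR),$$
and put
$$\Phi(\tau)=\sum_i\tau_i\sigma_{ri}^2+\operatorname{Tr}\big[\Xi(\tau)^TZ(\tau)^\dagger\Xi(\tau)\big],\qquad J_0=\min_{\tau\in\mathcal T}\Phi(\tau).\tag{6}$$
The trace is absent for MP plants. We set $J_0=\infty$ if $\mathcal T$ is empty.

**Theorem 1.**

(a) For arbitrary filters $f_i$, every admissible design has $J\ge J_0$. If $\mathcal T$ is empty, no admissible design exists.

(b) If (4) holds and $|f_i(\infty)|=\|f_i\|_\infty$ for all $i$, then $J^*=J_0$. The infimum is approached by periodic gains and linear periodic controllers.

(c) If (4) holds and $|f_i(0)|=\|f_i\|_\infty$ for all $i$, then the value of $J^*$ for the filters $f_i(s/\beta)$ tends to $J_0$ as $\beta\to\infty$.

*Proof:* For a constant matrix $\Psi$, let $\phi_\Psi(t)=R(t)-B_z^Te^{-A_z^Tt}\Psi$ on $t\ge0$, with rows $\phi_{\Psi,i}$. Then
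$$\sum_i(1-\tau_i)\|\phi_{\Psi,i}\|_2^2=\sum_i(1-\tau_i)\sigma_{ri}^2-2\operatorname{Tr}\Psi^T\Xi+\operatorname{Tr}\Psi^TZ\Psi .$$
This nonnegative quadratic attains its minimum where $Z\Psi=\Xi$, that is, where $\mathcal Z(W\phi_\Psi)=0$. Therefore
$$\Phi(\tau)=\max_\Psi\sum_i\Big(\sigma_{ri}^2-(1-\tau_i)\|\phi_{\Psi,i}\|_2^2\Big).\tag{7}$$
In particular, $\Phi$ is convex, lower semicontinuous and nondecreasing.

*Step 1: What the controller can know.* Write $n_i=f_in_i'+n_i''$ with independent stationary Gaussian terms. Here $n_i'$ is white with intensity $\sigma_{ni}^2/\|f_i\|_\infty^2$, and $n_i''$ has spectral density $\sigma_{ni}^2(1-|f_i|^2/\|f_i\|_\infty^2)$. Put $\lambda_i=0$ for $t<0$, and let
$$\zeta_i=\lambda_iC_ie^{At}x(0)+q_i+n_i' .$$
Let $\mathcal F_t$ be generated by $n''$, the controller's randomness, and the pasts of $w$ and $\zeta$. The channel output for $u=0$ is $f_i\zeta_i+n_i''$, so $u$ is adapted to $\mathcal F_t$.

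The noise in $\zeta_i$ is white with intensity $\sigma_i^2$. Hence the conditional covariance of $x(t)$ is a deterministic matrix $Y(t)^{-1}$, where
$$\dot Y=-A^TY-YA+\sum_i\theta_i(t)C_i^TC_i,\qquad \theta_i=\lambda_i^2/\sigma_i^2 .\tag{8}$$
Put $\hat y=\mathcal E[y\mid\mathcal F_t]$ and $\xi_i=C_iY^{-1}C_i^T$, so that $\mathcal Ey_i^2=\mathcal E\hat y_i^2+\xi_i$.

Fix $\epsilon>0$ and define $\tau_i(t)=\lambda_i^2\xi_i/((1+\epsilon)P_i)$. For large $t$, (3) gives $\tau_i(t)\in[0,1]$ and $\tau_i(t)\mathcal Ey_i^2\le\xi_i$. Thus
$$\mathcal E\hat y_i^2\le(1-\tau_i(t))\,\mathcal Ey_i^2 .\tag{9}$$
Let $\bar\tau$ be a limit point of the time averages of $\tau(t)$.

*Step 2: The constraint from the poles.* Let $V$ be a basis matrix of $\mathcal N_S\neq0$. From (8) and $V(V^TYV)^{-1}V^T\preceq Y^{-1}$,
$$\frac d{dt}\log\det V^TYV\le-2H(S)+\sum_{i\in S}\theta_i\xi_i .$$
By (3), $Y^{-1}$ is bounded, so the logarithm is bounded below. Averaging gives
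$$(1+\epsilon)\sum_{i\in S}\bar\tau_i\mathfrak C_i\ge H(S).\tag{10}$$

*Step 3: The constraint from the zeros.* Let $\chi$ be the stationary solution of $d\chi=-A_z^T\chi\,dt+\Psi\,dw$, and put $\varphi=r-B_z^T\chi$. Then $\varphi$ is adapted to $\mathcal F_t$, and $\mathcal E\varphi_i^2=\|\phi_{\Psi,i}\|_2^2$. Lemma 2(a) and Itô's rule give
$$\frac d{dt}\mathcal E[\chi^T\Gamma x]=\mathcal E[(r-\varphi)^Ty].$$
Since $\mathcal E[\chi^T\Gamma x]$ is bounded, the right side has time average zero. By (9) and the Cauchy–Schwarz inequality,
$$\mathcal Ey_i^2-2\mathcal Ey_i\varphi_i=\mathcal Ey_i^2-2\mathcal E\hat y_i\varphi_i\ge-(1-\tau_i(t))\,\mathcal E\varphi_i^2 .$$
Add $\sigma_{ri}^2$, sum over $i$, average in time and maximize over $\Psi$. By (7), $J\ge\Phi(\bar\tau)$. Now let $\epsilon\to0$. Compactness, (10) and lower semicontinuity prove (a).

*Step 4: A periodic stabilizer.* Assume (4). For Steps 4 and 5, take ideal channels with noise intensities $\sigma_i^2$.

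Fix $\tau\in(0,1)^m$ satisfying the inequalities of $\mathcal T$ strictly for nonempty $S$. Such points exist near $\mathbf 1$. By convexity, it suffices to approach $\Phi(\tau)$ at each of them.

Apply Lemma 1 with $\gamma_i=2\tau_i\mathfrak C_i$. Put $\Theta=\operatorname{diag}\{\theta_i\}$ and $X=Y(\theta)^{-1}$. Equation (5) gives
$$A_c:=A_u-XC_u^T\Theta C_u=-XA_u^TX^{-1},\qquad A_cX+XA_c^T+XC_u^T\Theta C_uX=0.\tag{11}$$
In particular, $A_c$ is Hurwitz.

Divide time into periods of length $\delta$. Channel $i$ is *on* during the last fraction $\tau_i$ of each period, with $\lambda_i^2=\kappa\theta_i\sigma_i^2/\tau_i$ for a parameter $\kappa>0$. Otherwise $\lambda_i=0$. Every period thus begins with an interval in which all channels are off.

By Lemma 2(c), there is an exponentially decaying matrix trajectory $(x^s,u^s)$ whose output is supported in this initial interval, and for which $x^s(0)$ is the inclusion of the unstable subspace. The controller computes
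$$\nu_{k,i}=\frac1{\kappa\sigma_i^2}\int_{k\delta}^{(k+1)\delta}\lambda_i\eta_i\,dt,\qquad \Delta_{k+1}=XC_u^T\nu_k,$$
and applies
$$u(t)=\sum_{0<k\delta\le t}u^s(t-k\delta)\Delta_k+u^r(t).$$
Step 5 will choose a trajectory $(x^r,u^r)$, driven by $w$ alone, such that $C_ix^r=0$ whenever channel $i$ is on.

Let $e=x-x^r-\sum_kx^s(t-k\delta)\Delta_k$. Then $v_i=\lambda_iC_ie$. Also, $\dot e=Ae$ between sampling instants, and $e$ jumps by $-\Delta_k$ at $k\delta$. Its stable component decays exponentially. Up to decaying terms, its unstable component just after the jumps satisfies
$$e_{k+1}=\big(I+\delta A_c+O(\delta^2)\big)e_k+d_k .\tag{12}$$
The coefficient does not depend on $\kappa$. The $d_k$ are independent, with covariance $(\delta/\kappa)XC_u^T\Theta C_uX$.

For small $\delta$, (12) is stable. By (11), its stationary covariance is $(X+o(1))/\kappa$, where $o(1)\to0$ as $\delta\to0$, independently of $\kappa$. Consequently
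$$\limsup_t\mathcal Ev_i^2=\sigma_i^2\pi_i(\theta)/\tau_i+o(1)<P_i .$$
The process $x-x^r$ is bounded in mean square. For fixed $\delta$, its asymptotic variance is $O(1/\kappa)$.

*Step 5: Tracking in the off intervals.* Let $W_\delta(t)$ be diagonal, with $i$th entry $1$ when channel $i$ is off and $0$ otherwise. As $\delta\to0$, $W_\delta\to W$ weak-* in $\mathcal L_\infty$. Define $Z_\delta,\Xi_\delta$ with $W_\delta$ in place of $W$. Since $Z(\tau)\succ0$, the matrices $\Psi_\delta=Z_\delta^{-1}\Xi_\delta$ converge to the maximizer $\Psi$ in (7).

The kernel $W_\delta\phi_{\Psi_\delta}$ is annihilated by $\mathcal Z$. Moreover, $\langle W\phi_\Psi,R-\phi_\Psi\rangle=\operatorname{Tr}\Psi^T\mathcal Z(W\phi_\Psi)=0$, so
$$\|W_\delta\phi_{\Psi_\delta}-R\|_2^2\to\|R\|_2^2-\langle W\phi_\Psi,\phi_\Psi\rangle=\Phi(\tau).$$

Approximate this kernel in $\mathcal L_2$ by a smooth $g$ whose $i$th row has compact support in the open off intervals of channel $i$. We can keep $\mathcal Z(g)=0$, because a dense subspace remains dense after intersection with a closed subspace of finite codimension. By Lemma 2(b), $g$ is the output of a decaying trajectory from rest. Superposition gives a mean-square bounded trajectory with
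$$Cx^r(t)=\sum_{0<k\delta\le t}g(t-k\delta)\,[w(k\delta)-w((k-1)\delta)].$$
Its $i$th output vanishes when channel $i$ is on. Its average tracking error is
$$\frac1\delta\int_0^\delta\|g(\cdot-a)-R\|_2^2\,da=\Phi(\tau)+o(1),$$
by $\mathcal L_2$ continuity of the translates of $R$. Taking $\delta$ small and then $\kappa$ large gives admissible designs with error arbitrarily close to $\Phi(\tau)$.

*Step 6: Restoring the filters.* Fix such a design. Divide $\eta_i$ by $f_i(\infty)$ in case (b), and by $f_i(0)$ in case (c). The result is the ideal channel output plus $\tilde f_i(v_i+q_i)$, where $\tilde f_i$ is the normalized filter minus $1$.

In case (b), multiply $\lambda_i$ by a $\pm1$ square wave of period $\delta/\ell$, with $\ell$ an integer. This leaves Steps 4 and 5 unchanged. The filter $\tilde f_i$ is stable and strictly proper, and the gain tends weakly to zero as $\ell\to\infty$. For every continuous $h$, dominated convergence gives
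$$\tilde f_i\big(\lambda_ih\,1_{[0,\delta)}\big)\to0\quad\text{in }\mathcal L_1\text{ and }\mathcal L_2 .\tag{13}$$
In case (c), (13) holds as $\beta\to\infty$, because $f_i(s/\beta)/f_i(0)$ is an approximate identity.

Up to decaying terms, $\nu_k$ therefore changes by $\sum_{l\le k}M_{k-l}e_l+d_k'$, where $\sum_l\|M_l\|\to0$ and $\sup_k\mathcal E\|d_k'\|^2\to0$. Apply the small-gain theorem in the norm $\sup_k(\mathcal E\|e_k\|^2)^{1/2}$. The recursion (12) remains stable, and its solution converges in that norm to the unperturbed one. The power inequalities were strict, so (b) and (c) follow. ∎

*Remark 2:* By a Schur complement, (6) is a semidefinite program. The poles enter only through $\mathcal T$, and the zeros only through $\Phi$. The factors $(p+\bar z)/(p-z)$ of [1], [3], [4] do not appear, either for plant zeros or for zeros of an all-pass filter. For one channel, with $J_z=\Phi(0)$ the limitation without a network, the formula is
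$$J_0=J_z+\frac{\operatorname{Tr}A_u}{\mathfrak C}\,(\sigma_r^2-J_z)\qquad(\mathfrak C\ge\operatorname{Tr}A_u).$$

*Remark 3:* As in [1], [2], control effort is not penalized. The designs that approach $J_0$ use fast switching and large gains, and their transients can be large.

**Corollary 1.** Let $G$ be MP and let (4) hold. Order the channels so that $\sigma_{ri}^2/\mathfrak C_i$ is nonincreasing, and put
$$\hat H(S)=\max_{S'\supseteq S}\Big\{H(S')-\sum_{i\in S'\setminus S}\mathfrak C_i\Big\}.$$
Then
$$J_0=\sum_{k=1}^m\frac{\sigma_{rk}^2}{\mathfrak C_k}\Big(\hat H([k])-\hat H([k-1])\Big).$$

*Proof:* By (4), $\hat H(\emptyset)=0$. Every $\tau\in\mathcal T$ satisfies $\sum_{i\le k}\tau_i\mathfrak C_i\ge\hat H([k])$, and summation by parts gives the lower bound.

Taking unions and intersections of maximizing sets shows that $\hat H$ is supermodular. Its definition and the monotonicity of $H$ give $0\le\hat H(S\cup\{i\})-\hat H(S)\le\mathfrak C_i$ and $\hat H\ge H$. Thus the greedy vector of $\hat H$, divided coordinatewise by $\mathfrak C$, lies in $\mathcal T$. It attains the bound. ∎

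### B. Limitations of MP Plants with Constant Encoder Gains

**Theorem 2.** Let $G$ be MP and $f_i=1$. If (4) holds, some constant gains and LTI controller are admissible. If $\sum_{i\in S}\mathfrak C_i<H(S)$ for some $S$, no design is admissible.

*Proof:* The second statement follows from Theorem 1(a).

For the first, take any $\theta\ge0$ with $Y(\theta)\succ0$, and set $\lambda_i^2=\sigma_i^2\theta_i$. By (11), the matrix $Y(\theta)^{-1}$, embedded in the unstable subspace, is the stabilizing solution of the filter Riccati equation. The corresponding stationary Kalman estimate $\hat x$ is driven by white innovations. By cheap control, a stabilizing feedback $u=F_0\hat x$ makes $\mathcal E\|C\hat x\|^2$ arbitrarily small. Hence, for every $\epsilon>0$, some LTI controller gives
$$\lim_t\mathcal Ey_i^2\le c_iY(\theta)^{-1}c_i^T+\epsilon\quad(i\in[m]).\tag{14}$$
Choose $\theta$ by Lemma 1 with $\gamma_i=2\mathfrak C_i$. Then (3) holds for small $\epsilon$. ∎

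For these plants, scheduling does not enlarge the interior of the stabilizability region. It does change the tracking problem.

**Theorem 3.** It is NP-hard to approximate $J_{\rm c}^*$ within any constant factor, even for MP plants with distinct real unstable poles, $f_i=1$, and (4) satisfied. On this class, $J^*_{\rm c}/J^*$ is unbounded.

*Proof:* Take a set cover instance with elements $j\in[\nu]$, with $\mu$ sets, and with optimum $\mathrm{OPT}\le\mu$. Choose an integer $P>\nu(\nu+1)$, and put $\epsilon=1/(4\mu^2P)$. Let
$$A_u=\operatorname{diag}\{1,\dots,\nu\},\qquad G=\big[\,C_u(sI-A_u)^{-1}\quad I/(s+1)\,\big].$$
This plant is right invertible and has no finite zeros. All $\sigma_i$ equal $1$, and there are two kinds of outputs.

* Set $i$ has row $c_i$ equal to $\epsilon$ times its indicator vector, power limit $P$, and a reference of unit variance.
* Element $j$ has the $j$th unit row, power limit $1$, and zero reference. We write its output as $y_j'$ and its squared gain as $\theta_j'$.

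Condition (4) holds, since $H(S)>0$ requires $S$ to contain a set channel. We show that
$$\mathrm{OPT}-\tfrac12\le J^*_{\rm c}\le\mathrm{OPT}.\tag{15}$$

For the upper bound, put $\theta_i=\kappa$ on a minimum cover and let all other gains vanish. The poles are distinct, so $Y(\theta)\succ0$. Also, $\sum_i\pi_i=\nu(\nu+1)<P$. By (14), there is an admissible design with output variance $O(1/\kappa)$. Feedforward through the block $I/(s+1)$ lets each untransmitted output follow its reference arbitrarily closely, without affecting the loop. The error tends to $\mathrm{OPT}$.

For the lower bound, take an admissible design with constant gains and $J\le\mu$. The $j$th diagonal entry of (8), together with $(Y^{-1})_{jj}\ge1/Y_{jj}$, gives
$$\liminf_t\mathcal E(y_j')^2\ge\xi:=\frac{2j}{\theta_j'+\epsilon^2\sum_{i\ni j}\theta_i}.$$
Here we used that the estimation errors of the stable states vanish. The denominator is positive by (3).

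Since $\theta_j'\xi\le1$ and $\xi\le J\le\mu$, we obtain $\epsilon^2\mu\sum_{i\ni j}\theta_i\ge1$. The sets with $\theta_i\ge(\epsilon\mu)^{-2}$ therefore form a cover. Each has $\limsup\mathcal Ey_i^2\le P\epsilon^2\mu^2$, so it contributes at least $1-2\epsilon\mu\sqrt P\ge1-1/(2\mu)$ to $J$. This proves (15), and hardness follows from [20].

Finally, assign each pole to one set containing its element. This gives a point of $\mathcal T$ with $\Phi=\nu(\nu+1)/P$. By Theorem 1(b), $J^*\to0$ as $P\to\infty$, while $J_{\rm c}^*\ge1/2$. ∎

### C. Limitations of NMP Plants with Time-Invariant Encoders

We now allow $v=E(s)y$ with any diagonal $E\in\mathbf R\mathcal H_\infty$. Fix the noise intensities and a filter $f$ with $f(1)\ne0$, common to all channels, and write $\sigma=\sigma_i$. Let $\mathfrak C_{\min}(G)$ be the infimum of the common capacities for which some such $E$ and some LTI controller, of any order, stabilize the loop internally and satisfy (3).

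**Theorem 4.** Take a formula of the type in Section II with $m$ literal occurrences, and an integer $k\ge1$. In time polynomial in $m$ and $k$, one can construct an $m\times m$ plant of order $n\le(k+2)m$. Its unstable poles all equal $1$, its NMP zeros all equal $2$ or $3$, and the following hold.

(a) If the formula is satisfiable, then $\mathfrak C_{\min}\le\|f\|_\infty^2/f(1)^2$, using constant gains in $\{0,1\}$.

(b) If it is not, then $\mathfrak C_{\min}\ge2^k/(6m)$.

Consequently, stabilizability at a given capacity is strongly NP-hard. For every fixed $\alpha>0$, approximating $\mathfrak C_{\min}$ within $2^{n^{1-\alpha}}$ is NP-hard. Both conclusions also hold when $E$ must be constant.

*Proof:* Use one channel for each literal occurrence. Let $\omega_a$ be the indicator vector of clause $a$, and let $\Omega$ have these columns. Their supports are disjoint.

For each variable, let $i_0$ be the occurrence whose sign appears once, and let $i_1,i_2$ be the others. Let $N$ be block diagonal, with the following block on $(i_0,i_1,i_2)$:
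$$\begin{bmatrix}1&0&0\\1&b_2&0\\1&0&b_3\end{bmatrix},\qquad b_z(s)=\Big(\frac{s-z}{s+z}\Big)^k .$$
Let the columns of $V_0$ select one occurrence from each clause, so that $V_0^T\Omega=I$. Put
$$U=N(1)^{-1}\Omega,\qquad \Pi=UV_0^TN(1),\qquad M=I-\frac{2\Pi}{s+1},\qquad G=\frac{NM^{-1}}{s+1}.$$
Then $\Pi^2=\Pi$, $M^{-1}=I+2\Pi/(s-1)$ and $M(1)U=0$. The residue of $G$ at $1$ is $\Omega V_0^TN(1)$, whose range is that of $\Omega$. The cascade realization has the stated order, is stabilizable and detectable, and has rational entries of $O(k+\log m)$ bits.

*Proof of (a).* Let $V$ select a true literal from each clause, so that $V^T\Omega=I$. For each variable, the selected occurrences lie in $\{i_0\}$ or in $\{i_1,i_2\}$. Since $b_2$ and $b_3$ have no common zero, $V^TN$ has full row rank in the closed right half plane, including infinity. It therefore has a right inverse $N^+\in\mathbf R\mathcal H_\infty$. The matrix
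$$Q=N^++(I-N^+V^TN)U$$
satisfies $V^TNQ=I$ and $Q(1)=U$.

Put $c=2/f(1)$ and $h=cf/(s+1)$, so that $h(1)=1$. Choose
$$E=VV^T,\qquad u=-\frac{c}{1-h}MQV^T\eta .$$
The matrix $NQV^T$ is idempotent. Using this, the closed-loop maps from the channel noise and from a plant input disturbance to $(y,u)$ are
$$\begin{bmatrix}-\dfrac{c}{s+1}NQV^T&(I-hNQV^T)G\\[2mm]-cMQV^T&-cfMQV^TG\end{bmatrix}.\tag{16}$$
The only possible unstable pole is $1$, in the second column. Its residues vanish because $(I-\Omega V^T)\Omega=0$ and $M(1)U=0$. So the loop is internally stable.

Each selected channel has input $-c(n_i+fq_i)/(s+1)$, and the others have zero input. The power is at most $c^2\sigma^2\|f\|_\infty^2/2$, which proves (a).

*Proof of (b).* Take any internally stable design. Let $T_n$ and $T_q=fT_n$ be the maps to $y$ from the communication and quantization noises. The map $T_q$ is stable and equals $G$ times a stable matrix. The map from an input disturbance to $y$ is $(I+T_qE)G$, and it is stable too. Hence
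$$N^{-1}T_q\in\mathbf R\mathcal H_\infty,\qquad (I+T_q(1)E(1))\,\Omega=0 .\tag{17}$$
In particular, $E(1)\omega_a\neq0$. The normalized vectors $\hat\omega_a=E(1)\omega_a/\|E(1)\omega_a\|$ are orthonormal, and $T=-ET_q$ satisfies $T(1)\hat\omega_a=\hat\omega_a$.

In each clause $a$, choose an occurrence $i(a)$ at which $\hat\omega_a$ has modulus at least $1/\sqrt3$. The formula is unsatisfiable, so two chosen occurrences $i(a),i(a')$ are complementary. They form a pair $\{i_0,i_1\}$ or $\{i_0,i_2\}$. Let $\psi(s)$ be the determinant of these two rows of $T(s)[\hat\omega_a\ \ \hat\omega_{a'}]$. Then
$$|\psi(1)|\ge\tfrac13,\qquad |\psi(j\omega)|\le\tfrac12\|T(j\omega)\|_F^2 .$$

By (17), the corresponding rows of $T_q$ differ by $b_z$ times a stable row, where $z=2$ or $z=3$. Since $E$ is diagonal, $\psi/b_z\in\mathbf R\mathcal H_\infty$. Now $|b_z(1)|\le2^{-k}$ and $|b_z(j\omega)|=1$. The Poisson formula for $\psi/b_z$ at $s=1$ gives
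$$\frac{2^k}3\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\|T(j\omega)\|_F^2}{1+\omega^2}\,d\omega\le\|T\|_2^2 .\tag{18}$$
The reference can only add power. The total channel input power is therefore at least
$$\sigma_n^2\|ET_n\|_2^2+\sigma_q^2\|ET_q\|_2^2\ge\sigma^2\|T\|_2^2\ge\sigma^22^k/3 .$$
Dividing by $2m\sigma^2$ proves (b).

A suitable $k=O(\log m)$ separates (a) from (b) with numerators and denominators of polynomial size. This gives strong NP-hardness. Taking $k=m^l$ with a fixed integer $l>1/\alpha$ makes the gap exceed $2^{n^{1-\alpha}}$ for large $m$. ∎

*Remark 4:* The mechanism is the rotation of pole directions noted in [1]. The encoder can turn each pole direction toward one channel, while each shared zero forbids one pair of such choices. For $f=1$, scheduled gains stabilize every plant of this family as soon as $\mathfrak C>1/2$, by Theorem 1(b).

Consider now the discrete-time problem of [12]. Each plant input is dropped independently with probability $p$, and the controller is LTI. The loop is mean-square stable if and only if the averaged loop is internally stable and
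$$\frac p{1-p}\,\rho\big([\|T_{ij}\|_2^2]\big)<1,\tag{19}$$
where $T$ is the input complementary sensitivity of the averaged loop [10], [12, Lemma 1]. Let $p^*$ be the supremum of the probabilities for which this can be achieved.

**Corollary 2.** For every fixed $\alpha>0$, approximating $p^*$ within $2^{n^{1-\alpha}}$ is NP-hard. This holds for square plants of order $n$ and relative degree one, whose unstable poles all equal $5/3$ and whose finite NMP zeros all equal $3$ or $7$.

*Proof:* Substitute $s=4(z-1)/(z+1)$, and take the transpose of $z^{-1}NM^{-1}$ as the plant. Its poles and zeros are as stated. Absorb the mean channel gain into the controller and transpose the loop. This preserves internal stability and the spectral radius $\rho$ in (19).

If the formula is satisfiable, use the controller from part (a) with $c=5/3$ and $h=c/z$. The verification of (16) is unchanged, with $f=1$ and $z^{-1}$ in place of $1/(s+1)$. The map $T=-hNQV^T$ has zero columns outside the selected channels, and its selected block is $-hI$. Thus $\rho=25/9$ and $p^*\ge9/34$.

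If the formula is unsatisfiable, take any stabilizing controller and any constant positive diagonal $D$. Then (17) holds with $E=D$ and $T_q=TD^{-1}$, so the first inequality of (18) applies to $DTD^{-1}$. Normalized arc length on the unit circle becomes $4\,d\omega/(\pi(16+\omega^2))$. Since $1/(1+\omega^2)\le16/(16+\omega^2)$, the discrete-time norm satisfies
$$\|DTD^{-1}\|_2^2\ge2^k/6 .$$
The spectral radius of a nonnegative matrix is the infimum of its largest row sum over positive diagonal similarities. Hence $\rho\ge2^k/(6m)$ and $p^*\le6m\,2^{-k}$. Choose $k$ as in Theorem 4. ∎

## V. AN ILLUSTRATIVE EXAMPLE

Place the example plant of [1] in the common mode of two outputs:
$$G=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\operatorname{diag}\Big\{\frac{s-2}{(s+1)(s-1)},\ \frac1{s+1}\Big\},\qquad R=\frac2{s+2}I .$$
Take two identical ideal channels of capacity $\mathfrak C$. Each output observes the unstable pole, so $H(\{1\})=H(\{2\})=0$ and $H(\{1,2\})=1$. Formula (6) gives
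$$\Phi(\tau)=\tau_1+\tau_2+\frac{(1-\tau_1)^2+(1-\tau_2)^2}{2-\tau_1-\tau_2},$$
to be minimized subject to $\tau_1+\tau_2\ge1/\mathfrak C$. By convexity, monotonicity and symmetry,
$$J^*=1+\frac1{2\mathfrak C}\qquad(\mathfrak C>\tfrac12).$$
For $\mathfrak C=2$, sharing the stabilization equally gives $5/4$, while assigning it to one channel gives $4/3$. The zero thus moves the optimum away from the vertices of $\mathcal T$, where an MP plant always has one.

With equal constant gains and an LTI controller, the common-mode complementary sensitivity equals $1$ at $s=1$ and $0$ at $s=2$. Its squared $\mathcal H_2$ norm is at least $18$, so stabilization requires $\mathfrak C\ge9/2$. If either gain is zero, the remaining row of $G$ is MP, and $\mathfrak C>1$ suffices by Theorem 2. For $1<\mathfrak C<9/2$, either channel therefore works alone, while equal constant use of both fails. Theorem 4 combines many discrete choices of this kind.

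## VI. CONCLUSIONS

With scheduled gains, the allocation problem proposed in [1] has a convex solution for filters that peak at infinite frequency, under the strict cut-set condition. The unstable poles determine the feasible allocations, and the NMP zeros and the reference determine their cost. The same value is a lower bound for every stable filter, and it is the wideband limit for filters that peak at zero frequency.

With fixed encoders, no efficiently computable general formula exists unless P = NP. This applies to tracking with constant gains already for MP plants, and to LTI stabilization for NMP plants, including stabilization under packet dropouts.

The exact scheduled limitation for a fixed strictly proper filter is not determined here. Process disturbances and penalties on control effort also remain open.
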